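# A short proof of asymptotic normality for integration estimates in generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the model $E(Y|X,T)=G\{X^\top\beta+\alpha+m_1(T_1)+\dots+m_d(T_d)\}$, Härdle, Huet, Mammen and Sperlich (1998) give a central limit theorem for the marginal integration estimate of $m_1$. We give a short, self-contained proof that covers their whole range of bandwidths. We use their assumptions, together with regularity conditions that they leave implicit: interior parameter values and evaluation point, bounded kernels, a regular support and continuous conditional moments. The proof needs neither a linear expansion of the estimate of $\beta$ nor a sharp uniform expansion of the pilot estimate. Two details of the printed theorem have to be corrected. Its bias formula lacks a term that can arise when $X$ depends on $T$, and its fourth order bound for the rest term fails in general. We give counterexamples and prove corrected versions, the second under additional conditions.

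## 1 Introduction

An additive index makes it possible to estimate a conditional mean flexibly while keeping every unknown curve one-dimensional. We consider a response $Y$ and covariates $X\in\mathbb R^p$, $T\in\mathbb R^d$ with

$$E(Y|X,T)=G\{X^\top\beta+m^+(T)\},\qquad m^+(t)=\alpha+m_1(t_1)+\dots+m_d(t_d),\tag{1.1}$$

where the link $G$ is known. Härdle, Huet, Mammen and Sperlich (1998), called HHMS below, estimate $m_1$ in two stages. They first fit $\beta$ and an unrestricted function of $T$ by the profile method of Severini and Wong (1992) and Severini and Staniswalis (1994). They then average this pilot estimate over the other coordinates, following Tjøstheim and Auestad (1994), Newey (1994) and Linton and Nielsen (1995). Their main result, Theorem 3.1, is the asymptotic normality of the average, and their bootstrap theory builds on it. We refer throughout to the 1998 text. We have not compared its formulas with those of the journal version of 2004.

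The proofs of such results that we know rest on precise uniform approximations. HHMS use a linear expansion of $\hat\beta$ and a uniform expansion of the pilot estimate, both obtained by adapting results of Härdle, Mammen and Müller (1996). They then evaluate the bias conditionally on the design, by a calculation that they omit. Work on the profile method, for example Boente, He and Zhou (2006), requires uniform convergence of the estimated curve and of its derivatives. For additive models without a linear part, Kong, Linton and Xia (2010) start from a uniform Bahadur representation.

Much less is needed. Since $\hat m_1$ converges more slowly than $n^{-1/2}$, a rate for $\hat\beta$ suffices, and this rate may lose powers of $\log n$. We get it by removing observation $i$ from the local fit at $T_i$. Given $T_1,\dots,T_n$, the centered terms of the profile score then have mean zero, and two of them are independent unless their kernel windows meet. One variance bound therefore replaces the expansion of the profile curve and its derivative. The error made in linearizing the pilot estimate is only ever averaged, so pointwise second moments control it. Finally, a single U-statistic gives the bias, the variance and the effect of the norming. The probabilistic tools are Bernstein's inequality, the uniform law of large numbers, Hoeffding's projection and Lindeberg's theorem.

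The ingredients have earlier sources. The orthogonality of the profile score and the plan of the consistency proof come from Severini and Wong (1992). Chen, Syrgkanis and Austern (2022) use leave-one-out stability in place of sample splitting, and theirs is the closest argument to ours. They assume stability of order $o(n^{-1/2})$ and bound covariances by replacing a second observation, whereas we use the disjointness of windows. Rounding an estimate to a grid is a device of Le Cam. Projections of U-statistics whose kernels depend on a bandwidth are familiar from Powell, Stock and Stoker (1989).

Section 2 defines the estimate. Section 3 states the results and compares them with the printed theorem. Section 4 shows why that theorem cannot be proved verbatim. The appendix contains the assumptions and the proofs.

## 2 Estimation in generalized additive models

Let $(X_i,T_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,T,Y)$. We split a point of $\mathbb R^d$ as $t=(t_1,t_{-1})$. For a positive function $V$ let $Q(\mu;y)=\int_\mu^y(s-y)V(s)^{-1}ds$ be the quasi-likelihood, and put $\lambda_i(u)=Q\{G(u);Y_i\}$. Then

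$$\lambda_i'(u)=\{Y_i-G(u)\}q(u),\qquad q=G'/V(G).$$

We drop the index $i$ for a generic observation. The conditional variance of $Y$ need not be related to $V$.

With kernels $K$, $L$ and bandwidths $h$, $g$, define $W_j(t)=K_h(t_1-T_{j,1})L_g(t_{-1}-T_{j,-1})$, where $K_h=h^{-1}K(\cdot/h)$ and $L_g=g^{-(d-1)}L(\cdot/g)$. For compact sets $B\subset\mathbb R^p$ and $H\subset\mathbb R$ put

$$\hat m_b(t)=\arg\max_{\eta\in H}\sum_jW_j(t)\lambda_j(X_j^\top b+\eta),\tag{2.1}$$

$$\hat\beta=\arg\max_{b\in B}\sum_i\lambda_i\{X_i^\top b+\hat m_b(T_i)\}.\tag{2.2}$$

The pilot estimate is $\hat m=\hat m_{\hat\beta}$. Fix a point $t_0\in\mathbb R$ and weight functions $w_1$, $w_{-1}$. The integration and norming steps of HHMS combine into

$$\hat m_1(t_0)=\frac{\sum_{k,i}w_1(T_{k,1})w_{-1}(T_{i,-1})\{\hat m(t_0,T_{i,-1})-\hat m(T_{k,1},T_{i,-1})\}}{\sum_{k,i}w_1(T_{k,1})w_{-1}(T_{i,-1})}.\tag{2.3}$$

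Rescaling the weights does not change (2.3), so we take $Ew_1(T_1)=Ew_{-1}(T_{-1})=1$. If $d=1$, we omit $L$ and $w_{-1}$ and put $g=h$.

## 3 Asymptotics of the integration estimate

Let $f$, $f_1$, $f_{-1}$ be the densities of $T$, $T_1$, $T_{-1}$. Put

$$\theta=X^\top\beta+m^+(T),\qquad Z^2=(G'q)(\theta),\qquad R=-(G''q+2G'q')(\theta),$$

$$J(t)=E[Z^2|T=t],\qquad M(t)=E[R|T=t],\qquad \Sigma(t)=E[\lambda'(\theta)^2|T=t].$$

The bias is built from the functions

$$\varphi_j(t)=\frac12m_j''(t_j)+m_j'(t_j)\frac{\partial_j(fJ)(t)}{(fJ)(t)}+\frac{M(t)}{2J(t)}m_j'(t_j)^2,\tag{3.1}$$

$$\Lambda_n=h^2\sigma_K^2\varphi_1+g^2\sum_{j=2}^d\sigma_{L,j}^2\varphi_j,\qquad d_n^1(t_1)=\int\Lambda_n(t_1,u)w_{-1}(u)f_{-1}(u)\,du.$$

Here $\sigma_K^2$ and $\sigma_{L,j}^2$ are the second moments of the kernels for coordinates $1$ and $j$. Appendix A1 lists the assumptions (A1)–(A10) of HHMS and the regularity conditions (R1)–(R3).

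**Theorem 3.1**
*Let (A1)–(A9) and (R1)–(R3) hold. Let $h,g\to0$ with*

$$nhg^{2(d-1)}\to\infty,\qquad nhg^{d-1}(\log n)^{-2}\to\infty.\tag{3.2}$$

*Then $\sqrt{nh}\,\{\hat m_1(t_0)-m_1(t_0)-\delta_n^1(t_0)\}$ converges in distribution to $N(0,\sigma_1^2(t_0))$, where*

$$\sigma_1^2(t_0)=\int K^2\cdot\int\frac{w_{-1}^2(u)f_{-1}^2(u)\,\Sigma(t_0,u)}{f(t_0,u)J^2(t_0,u)}\,du,\tag{3.3}$$

$$\delta_n^1(t_0)=d_n^1(t_0)-\int d_n^1\,w_1f_1+o_P(h^2+g^2).\tag{3.4}$$

HHMS assume $nhg^{2(d-1)}(\log n)^{-2}\to\infty$, which implies (3.2). The variance (3.3) is theirs, once the misprint $w_1$ in their $Z_1$ is read as $w_{-1}$. Their bias formula amounts to using $\varphi_j-\varphi_j^*$ in place of $\varphi_j$, where

$$\varphi_j^*(t)=\frac{m_j'(t_j)}{J(t)}\Big\{\partial_jJ(t)-m_j'(t_j)E[(G'q)'(\theta)|T=t]\Big\}.\tag{3.5}$$

This term reflects the change with $t$ of the conditional law of $X$. It vanishes if $X$ and $T$ are independent or if $G'q$ is constant. In general it cannot be omitted.

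HHMS also state that the rest term in (3.4) is $O_P(h^4+g^4)$ under (A10). This is false in general, because observations near the boundary bias $\hat\beta$. The following holds instead.

**Theorem 3.2**
*In addition to the conditions of Theorem 3.1, let (A10) hold, and let $M$ and $E[RX|T=\cdot\,]$ be Lipschitz continuous.*

*(i) If the support of $T$ is a box, the rest term in (3.4) is $O_P(h^3+g^3)$. In particular, it can be dropped if $nh(h^6+g^6)\to0$.*

*(ii) Let the sum in (2.2) be restricted to $T_i\in S_0$, where $S_0$ is a closed set in the interior of the support, and let (A9) hold with the expectation restricted to $\{T\in S_0\}$. Suppose that $s\mapsto f(s)E[\lambda'(X^\top\beta+\eta)|T=s]$ has four continuous derivatives, bounded uniformly in $\eta\in H$. Then the rest term is $O_P(h^4+g^4)$.*

## 4 Two examples

In both examples $T$ is uniform on $[0,1]^2$, $m^+(t)=t_1-1/2$, the weight $w_1$ is symmetric about $1/2$, and $t_0\ne1/2$. The variables $\zeta,\zeta'$ are symmetric random signs, independent of each other and of $T$. With $B=[-2,2]$ and a large interval $H$, all assumptions of Appendix A1 hold.

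*The missing bias term.* Let $Y$ be conditionally Poisson, with $G=\exp$, $V(\mu)=\mu$, $\beta=1$ and $X=T_1^2+\zeta$. Then $J(t)$ is proportional to $\exp(t_1^2+t_1)$, and (3.5) gives $\varphi_1^*(t)=2t_1$. By Theorem 3.1 the printed bias is off by $h^2\sigma_K^2(2t_0-1)$. For $h=g=n^{-1/5}$ this has the same order as the standard deviation.

*The cubic rest term.* Let $G$ be the identity, $V=1$, $X=T_1+\zeta$ and $Y=T_1-1/2+\zeta'$. Then $\beta=0$, and both bias formulas give $d_n^1=0$. Take $h=g=n^{-1/10}$. We have $\hat m_b=\hat Y-b\hat X$, where $\hat X$ and $\hat Y$ are Nadaraya–Watson smoothers. By (A2.6) below, both $\hat X(t)$ and $\hat Y(t)+1/2$ equal $t_1+\mu_h(t_1)+o_P(h^3)$, uniformly over the points used. The boundary bias $\mu_h$ vanishes on $[h,1-h]$, is odd about $1/2$, and satisfies

$$\mu_h(hy)=h\int_{-y}^1uK(u)\,du\Big/\int_{-y}^1K(u)\,du,\qquad 0\le y\le1.$$

Hence $\int\mu_h^2=c_Kh^3$ with $c_K>0$, and least squares gives

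$$\hat\beta=\frac{\sum_i\{\zeta_i-\mu_h(T_{i,1})\}\{\zeta_i'-\mu_h(T_{i,1})\}}{\sum_i\{\zeta_i-\mu_h(T_{i,1})\}^2}+o_P(h^3)=c_Kh^3+o_P(h^3).$$

It follows that $\hat m_1(t_0)-m_1(t_0)=-c_K(t_0-1/2)h^3+o_P(h^3)$, while $h^4+(nh)^{-1/2}=o(h^3)$. So the printed fourth order bound fails, and the order in Theorem 3.2(i) is sharp.

## A1 Assumptions

Put $\gamma(t)=E[Z^2X|T=t]/J(t)$ and $\tilde X=X-\gamma(T)$, so that $E[Z^2\tilde X|T]=0$. Put also $\Psi_t^0(b,\eta)=E[\lambda'(X^\top b+\eta)|T=t]$. We keep the numbering of HHMS and leave out the parts of their assumptions that we do not use. A function is called smooth on a compact set if it extends smoothly to a neighbourhood.

**(A1)** The observations are i.i.d.

**(A2)** Model (1.1) holds, $\mathrm{Var}(Y|T)$ is bounded, and $Ee^{c|Y|}<\infty$ for some $c>0$.

**(A3)** The supports $S_X$ of $X$ and $S_T=S_{T,1}\times S_{T,-1}$ of $T$ are compact. On $S_T$ the density $f$ is $C^2$ and bounded away from zero.

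**(A4)** For $b\in B$ and $t\in S_T$, the maximizer $m_b(t)$ of $E[\lambda(X^\top b+\eta)|T=t]$ over $\eta\in H$ is interior to $H$. For each $\varepsilon>0$ there is a $\delta>0$, independent of $b$ and $t$, such that $\eta\in H$ and $|\Psi_t^0(b,\eta)|\le\delta$ imply $|\eta-m_b(t)|\le\varepsilon$.

**(A5)** $G'$, $G''$, $G'''$ and $1/G'$ are bounded on a bounded neighbourhood $S^+$ of $\{x^\top b+\eta:x\in S_X,b\in B,\eta\in H\}$. The functions $1/V$, $V'$, $V''$ are bounded on $G(S^+)$.

**(A6)** The $m_j$ are $C^2$. The weights $w_1$ and $w_{-1}$ are continuous and nonnegative, with supports in the interiors of $S_{T,1}$ and $S_{T,-1}$. Moreover $E[w_1(T_1)m_1(T_1)]=0$.

**(A7)** $L$ is a product kernel. Its factors and $K$ are symmetric probability densities on $[-1,1]$.

**(A8)** $J$ and $J\gamma$ are $C^2$ on $S_T$.

**(A9)** $I=E[Z^2\tilde X\tilde X^\top]$ is positive definite.

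**(A10)** The $m_j$ are $C^4$.

We also state the following conditions explicitly.

**(R1)** $\beta$ is interior to $B$ and $t_0$ is interior to $S_{T,1}$. The sets $H$ and $S^+$ are intervals, and $m^+(S_T)\subset H$. The kernels are bounded.

**(R2)** The boundary of $S_T$ has Lebesgue measure zero, and $f_n(t)=EW_j(t)$ is bounded away from zero, uniformly in $t\in S_T$ and large $n$.

**(R3)** $M$ and $\Sigma$ are continuous on $S_T$.

Condition (R2) holds automatically if $S_T$ is a box. HHMS do not list (R1)–(R3), but they rely on conditions of this kind. Their proof expands around an interior maximum, differentiates the kernels, and bounds normalized kernel sums uniformly over $S_T$. Their limit involves conditional moments at a fixed value of $T_1$.

## A2 Proof of Theorem 3.1

We write $m=m^+$ and $\bar Y=1+|Y|$. The letters $c,C$ denote positive constants, and $n$ is taken large. The *window* of $t$ is the box $t+[-h,h]\times[-g,g]^{d-1}$. We call $t$ *inner* if its window lies in $S_T$. At inner points $f_n=f+O(h^2+g^2)$. By (R2), the probability $\pi_n$ that $T$ is not inner tends to zero. Put

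$$\kappa=\max(h,g),\qquad v=hg^{d-1},\qquad N=nv,\qquad r=N^{-1/2}\log n,$$

$$\rho=(\kappa^2+N^{-1/2})(\kappa+N^{-1/2})+\kappa^2\pi_n,\qquad \nu=N^{-1}+n^{-1/2}(\log n)^{2p+1}.$$

Condition (3.2) says that $N^{-1}=o\{(nh)^{-1/2}\}$ and $r\to0$. Since also $h^4+(nh)^{-1/2}\ge n^{-4/9}$, we have

$$\rho=o\{\kappa^2+(nh)^{-1/2}\},\qquad \nu=o\{h^4+(nh)^{-1/2}\}.\tag{A2.1}$$

Thus errors of order $\rho+\nu$ will be negligible.

By (A2) and (A5), $E[\bar Y^2|T]\le C$ and $|\lambda^{(k)}|\le C\bar Y$ on $S^+$ for $k=1,2,3$. For $u=\theta-\Delta\in S^+$, Taylor's formula gives

$$E[\lambda'(u)|X,T]=\{G(\theta)-G(u)\}q(u)=Z^2\Delta+\tfrac12R\Delta^2+O(|\Delta|^3),\tag{A2.2}$$

$$E[\lambda''(u)|X,T]=\{G(\theta)-G(u)\}q'(u)-(G'q)(u)=-Z^2-R\Delta+O(\Delta^2).\tag{A2.3}$$

Since $G'$ has constant sign, (A2.2) also equals $\Delta$ times a factor in $[c,C]$, and $c\le Z^2\le C$. In particular $m_\beta=m$, so $m(S_T)$ is a compact subset of the interior of $H$.

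**Step 1: The local score.** For $(b,\eta)\in B\times H$ define

$$\hat\Psi_t(b,\eta)=\frac1n\sum_jW_j(t)\lambda_j'(X_j^\top b+\eta),\qquad \Psi_t=E\hat\Psi_t,\qquad z_t=(\beta,m(t)).$$

The expectation is taken with $t$ fixed, even if a random point is substituted later. By (A2.2) with $\Delta=m(s)-m(t)$,

$$F_t(s):=f(s)\Psi_s^0(z_t)=(fJ)(s)\Delta+\tfrac12(fM)(s)\Delta^2+O(|s-t|^3).$$

Up to a uniform error $o(|s-t|^2)$, this is a quadratic polynomial in $s-t$. It has no constant term, and the coefficient of $(s_j-t_j)^2$ is $(fJ\varphi_j)(t)$. Now $\Psi_t(z_t)$ is the integral of $F_t$ against the kernel, and at inner points symmetry removes all other monomials. Therefore

$$\Psi_t(z_t)=(fJ\Lambda_n)(t)+o(\kappa^2)\quad\text{uniformly over inner }t.\tag{A2.4}$$

On all of $S_T$, (A2.2), (A2.3) and (A8) give

$$\Psi_t(z_t)=O(\kappa),\qquad \nabla\Psi_t(z_t)=-(f_nJ)(t)\,(\gamma(t),1)+O(\kappa),\tag{A2.5}$$

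where $\nabla$ is the gradient in $(b,\eta)$.

The estimate uses local fits only at the points $(t_0,T_{i,-1})$ and $(T_{k,1},T_{i,-1})$. Call this set $\mathcal T$; it contains every $T_i$. Let $\|\Phi\|=\sup_{B\times H}(|\Phi|+|\nabla\Phi|)$. We claim that, with probability tending to one,

$$\max_j\bar Y_j\le C\log n,\qquad \max_{t\in\mathcal T}\|\hat\Psi_t-\Psi_t\|\le\frac r2,\qquad \max_{t\in\mathcal T}\frac1n\sum_jW_j(t)\bar Y_j\le C.\tag{A2.6}$$

*Proof of (A2.6).* The first bound follows from (A2). We may therefore truncate the $Y_j$ at $C\log n$. For large $C$ this changes the means of the kernel averages by $O(1/n)$. For fixed $(t,b,\eta)$, the summands in $\hat\Psi_t$, in $\nabla\hat\Psi_t$ and in the last average are then bounded by $Cv^{-1}\log n$ and have variance at most $C/v$. For any fixed $\varepsilon>0$, Bernstein's inequality bounds the probability of a deviation larger than $\varepsilon r$ by

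$$2\exp\{-c(\log n)^2/(1+r\log n)\}.$$

This is smaller than every power of $1/n$. The averages are $Cn$-Lipschitz in $(b,\eta)$, so a grid of mesh $n^{-2}$ gives uniformity in $(b,\eta)$. Each of the $O(n^2)$ points of $\mathcal T$ depends on at most two observations. Deleting these changes the averages by $O(N^{-1}\log n)=o(r)$, and conditionally on them the point is fixed. A union bound completes the proof.

On the event (A2.6), the gradients $\nabla\hat\Psi_t$, $t\in\mathcal T$, are bounded by $C$ and $C$-Lipschitz. The same is always true of $\nabla\Psi_t$.

**Step 2: Stability of the zeros.** If $T$ is in the window of $t$, then $X^\top b+\eta-\theta=\eta-m(t)+O(|b-\beta|+\kappa)$. Choose first $\varepsilon>0$ small, with $m(t)\pm\varepsilon\in H$ for all $t$. Then choose a small open ball $B_0\subset B$ around $\beta$, of radius at most 1. By (A2.2), (A2.3) and (R2), for all $t\in S_T$ and $b\in B_0$,

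$$\begin{aligned}\partial_\eta\Psi_t(b,\eta)&\le-c&&\text{if }|\eta-m(t)|\le\varepsilon,\\ \operatorname{sign}\{\eta-m(t)\}\,\Psi_t(b,\eta)&\le-c&&\text{if }|\eta-m(t)|\ge\varepsilon.\end{aligned}\tag{A2.7}$$

Call a $C^1$ function $\Phi$ *admissible at $t$* if $\|\Phi-\Psi_t\|\le r$. Such a function satisfies (A2.7) with $c/2$. Hence $\Phi(b,\cdot)$ has exactly one zero $\eta_\Phi(b)$. This zero lies within $\varepsilon$ of $m(t)$, and the sign changes there from positive to negative. By the implicit function theorem, $\eta_\Phi$ has gradient $-\gamma_\Phi$, where

$$\gamma_\Phi(b)=(\partial_b\Phi/\partial_\eta\Phi)(b,\eta_\Phi(b))=O(1).$$

Write $\tau_\Phi=(\eta_\Phi,\gamma_\Phi)$. If $\Phi$ and $\tilde\Phi$ are admissible at $t$ and $\nabla\Phi$ is $C$-Lipschitz, then

$$|\tau_\Phi(b)-\tau_{\tilde\Phi}(\tilde b)|\le C\big(\|\Phi-\tilde\Phi\|+|b-\tilde b|\big),\qquad b,\tilde b\in B_0.\tag{A2.8}$$

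Indeed, by (A2.7) the two zeros differ by at most $C|\Phi(b,\eta_{\tilde\Phi}(\tilde b))|$, and this is bounded by the right side. The two gradients, each taken at its own zero, then differ by the same order. So do the ratios, because their denominators are at most $-c/2$.

On the event (A2.6), $\hat\Psi_t$ is admissible for every $t\in\mathcal T$. As $n\hat\Psi_t$ is the derivative in $\eta$ of the criterion (2.1), its zero is $\hat m_b(t)$.

**Step 3: Consistency of $\hat\beta$.** For fixed $(b,\eta)$, the function $t\mapsto\Psi_t$ is the convolution of $t\mapsto f(t)\Psi_t^0$ with the kernel, so it converges to that function in $L^1$. Both functions are uniformly Lipschitz in $(b,\eta)$. With (A2.6) this gives

$$\sup_{B\times H}|\hat\Psi_{T_i}/f(T_i)-\Psi_{T_i}^0|=o_P(1),$$

and the law of the left side does not depend on $i$. Take any $\varepsilon$, and $\delta$ as in (A4). Then $\Psi_t^0(b,\eta)$ exceeds $\delta$ for $\eta<m_b(t)-\varepsilon$ and is below $-\delta$ for $\eta>m_b(t)+\varepsilon$. Consequently $\sup_b|\hat m_b(T_i)-m_b(T_i)|\to0$ in probability and, being bounded, in $L^2$. Replacing $\hat m_b$ by $m_b$ therefore changes the criterion (2.2) by $o_P(n)$, uniformly in $b$.

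By (A4), $m_b(t)$ is continuous in $b$. The i.i.d. functions $b\mapsto\lambda_i\{X_i^\top b+m_b(T_i)\}-\lambda_i(\theta_i)$ are thus continuous on a compact set, with integrable envelope $C\bar Y_i$. By the uniform law of large numbers, their average converges uniformly to their mean $k(b)$. We have $k(\beta)=0$. Integrating (A2.2) and using $E[Z^2\tilde X|T]=0$, we get

$$k(b)\le-cE\big[Z^2\{X^\top(b-\beta)+m_b(T)-m(T)\}^2\big]\le-c(b-\beta)^\top I(b-\beta).$$

Hence $e_\beta:=|\hat\beta-\beta|=o_P(1)$. From now on, pathwise bounds refer to the event that (A2.6) holds and $\hat\beta\in B_0$. Expectations are not restricted to this event.

**Step 4: The pilot estimate.** Define

$$e_0(t)=|\hat\Psi_t(z_t)|,\qquad e_1(t)=e_0(t)+\big|\nabla\hat\Psi_t(z_t)+(f_nJ)(t)(\gamma(t),1)\big|.$$

By (A2.5) and (A2.6), $e_1\le C(r+\kappa)$ on $\mathcal T$. Put $\hat\gamma(t)=\gamma_{\hat\Psi_t}(\hat\beta)$. Uniformly over $t\in\mathcal T$,

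$$|\hat m-m|\le C(e_0+e_\beta),\qquad|\hat\gamma-\gamma|\le C(e_1+e_\beta),\tag{A2.9}$$

$$\hat m(t)-m(t)=\hat\Psi_t(z_t)/(f_nJ)(t)+O\{(e_0e_1)(t)+e_\beta\}.\tag{A2.10}$$

The first bound follows from $|\hat m(t)-m(t)|\le C|\hat\Psi_t(\hat\beta,m(t))|$. It shows that $\nabla\hat\Psi_t=-f_nJ\,(\gamma,1)+O(e_1+e_\beta)$ on the segment from $z_t$ to $(\hat\beta,\hat m(t))$. Taking the ratio at the endpoint gives the second bound. The mean value theorem along the segment gives (A2.10).

Now fix a point $t\in\mathcal T$ and condition on the covariates $T_i,T_k$ that define it. The terms $j=i,k$ contribute at most $C(\bar Y_i+\bar Y_k)/N$ to $\hat\Psi_t(z_t)$ and $\nabla\hat\Psi_t(z_t)$. The sums of the other terms have variance $O(1/N)$, and their means are given by (A2.4) and (A2.5) up to $O(1/n)$. Therefore

$$E[e_1^2|t]\le C(\kappa^2+N^{-1}),\qquad E[e_0^2|t]\le C(\kappa^4+N^{-1})\ \text{ if $t$ is inner}.\tag{A2.11}$$

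We use the Cauchy–Schwarz inequality at inner points and $e_0\le e_1$ elsewhere. This gives

$$E[e_0e_1|t]\le C\rho\ \text{ if $t$ is inner},\qquad E(e_0e_1)(T_i)\le C\rho.\tag{A2.12}$$

**Step 5: The rate of $\hat\beta$.** We show that

$$e_\beta=O_P(\rho+\nu).\tag{A2.13}$$

For $\tau=(\eta,a)\in H\times\mathbb R^p$ put $\psi_i(b,\tau)=\lambda_i'(X_i^\top b+\eta)(X_i-a)$. Let $\bar\psi_i$ be its conditional mean given $T_i$, taken with $(b,\tau)$ fixed, and put $\psi_i^c=\psi_i-\bar\psi_i$. With $\hat\tau_i=(\hat m(T_i),\hat\gamma(T_i))$, the first order condition for (2.2) is

$$\sum_i\psi_i(\hat\beta,\hat\tau_i)=0.$$

By (A9), claim (A2.13) thus follows from the two relations

$$\frac1n\sum_i\bar\psi_i(\hat\beta,\hat\tau_i)=-I(\hat\beta-\beta)+o_P(1)e_\beta+O_P(\rho),\tag{A2.14}$$

$$\frac1n\sum_i\psi_i^c(\hat\beta,\hat\tau_i)=o_P(1)e_\beta+O_P(\nu).\tag{A2.15}$$

*Proof of (A2.14).* Multiply (A2.2) by $X-a=\tilde X+\{\gamma(T)-a\}$ and condition on $T$. The term linear in $\eta-m(T)$ alone drops out, because $E[Z^2\tilde X|T]=0$. With (A2.9) we obtain

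$$\bar\psi_i(\hat\beta,\hat\tau_i)=-E[Z_i^2\tilde X_i\tilde X_i^\top|T_i](\hat\beta-\beta)+O\big[\{e_0(T_i)+e_\beta\}\{e_1(T_i)+e_\beta\}\big].$$

Now average over $i$. The law of large numbers, (A2.12) and $\max_ie_1(T_i)+e_\beta=o_P(1)$ give (A2.14).

*Proof of (A2.15).* For bounded $a$, the function $\psi_i^c$ is bounded by $C\bar Y_i$ and is $C\bar Y_i$-Lipschitz. We make two replacements in its arguments.

First we round $\hat\beta$. Let $\mathcal G$ consist of those $b\in B_0$ for which every coordinate of $b-\beta$ is $0$ or $\pm e^{-l/\log n}$ with an integer $0\le l\le(\log n)^2$. This set has $O\{(\log n)^{2p}\}$ elements. Rounding the coordinates of $\hat\beta-\beta$ towards zero gives $\tilde\beta\in\mathcal G$ with

$$|\tilde\beta-\hat\beta|\le e_\beta/\log n+C/n.$$

Secondly we remove observation $i$. Let $\Phi_i$ be $\hat\Psi_{T_i}$ without its $i$th summand, provided this function is admissible at $T_i$. Otherwise let $\Phi_i=\Psi_{T_i}$. The removed summand has norm at most $C\bar Y_i/N$, so on the event (A2.6) the first case applies for all $i$. By (A2.8), replacing $(\hat\beta,\hat\tau_i)$ by $(\tilde\beta,\tau_{\Phi_i}(\tilde\beta))$ changes the left side of (A2.15) by at most

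$$\frac Cn\sum_i\bar Y_i\big(|\tilde\beta-\hat\beta|+\bar Y_i/N\big)=o_P(1)e_\beta+O_P(N^{-1}).$$

A maximum over $\mathcal G$ is bounded by the sum over $\mathcal G$. So it suffices to prove, for each fixed $b\in B_0$, that

$$E\Big|\frac1n\sum_i\psi_i^c(b,\tau_{\Phi_i}(b))\Big|^2\le\frac{C(\log n)^2}n.\tag{A2.16}$$

Write the $i$th summand as $\psi_i^c(b,\tau_{\Psi_{T_i}}(b))+D_i$. The first parts are i.i.d. and centered, so they contribute $O(1/n)$. Since $\Phi_i$ is always admissible, (A2.8) gives $|D_i|\le Cr\bar Y_i$ on the whole sample space.

Condition on $T_1,\dots,T_n$. Then $D_i$ has mean zero, because $\Phi_i$ does not involve $(X_i,Y_i)$. Moreover, $D_i$ involves only observations in the window of $T_i$. Thus $D_i$ and $D_k$ are conditionally independent unless their windows meet. For $i\ne k$ the windows meet with probability at most $Cv$. Hence

$$E\Big|\frac1n\sum_iD_i\Big|^2\le Cr^2\Big(v+\frac1n\Big)\le\frac{C(\log n)^2}n.$$

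This proves (A2.16), and with it (A2.15) and (A2.13).

**Step 6: Integration.** Put

$$\xi_j(t)=W_j(t)\lambda_j'\{X_j^\top\beta+m(t)\}/(f_nJ)(t),$$

$$U_{kij}=w_1(T_{k,1})w_{-1}(T_{i,-1})\{\xi_j(t_0,T_{i,-1})-\xi_j(T_{k,1},T_{i,-1})\}.$$

All points with positive weight in (2.3) are inner. The denominator of (2.3) is $n^2\{1+O_P(n^{-1/2})\}$. With $m$ in place of $\hat m$, (2.3) equals $m_1(t_0)+O_P(n^{-1/2})$, by additivity and (A6). So (A2.10), (A2.12) and (A2.13) give

$$\hat m_1(t_0)-m_1(t_0)=\{1+O_P(n^{-1/2})\}\frac1{n^3}\sum_{k,i,j}U_{kij}+O_P(\rho+\nu).$$

As $|U_{kij}|\le C\bar Y_j/v$, passing to the average over distinct indices costs $O_P(1/N)$.

We now use the projection bound of Hoeffding (1948). Let $U$ be a square integrable function of three i.i.d. observations. Its average over distinct triples equals $EU$, plus the three centered sample means of its conditional expectations given one argument, plus an error with second moment at most $CEU^2/n^2$. Here $C$ is universal. In our case the error is $O_P(1/N)$.

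The conditional expectations given observation $k$ or observation $i$ are bounded, by (A2.5). They contribute $O_P(n^{-1/2})$. The conditional expectation given observation $j$ is $\chi_j(t_0)-\int\chi_jw_1f_1$, where

$$\chi_j(t_1)=\int\xi_j(t_1,u)w_{-1}(u)f_{-1}(u)\,du,\qquad|\chi_j(t_1)|\le C\bar Y_jK_h(t_1-T_{j,1}).$$

The term $\int\chi_jw_1f_1$ is bounded by $C\bar Y_j$, so it also contributes $O_P(n^{-1/2})$. We arrive at

$$\hat m_1(t_0)-m_1(t_0)=EU_{123}+\frac1n\sum_j\{\chi_j(t_0)-E\chi_j(t_0)\}+O_P(\rho+\nu).\tag{A2.17}$$

By (A2.4),

$$EU_{123}=d_n^1(t_0)-\int d_n^1w_1f_1+o(\kappa^2),\qquad E\chi_j(t_0)=O(\kappa^2).\tag{A2.18}$$

The function $A(u)=w_{-1}(u)f_{-1}(u)/(fJ)(t_0,u)$, extended by zero, is uniformly continuous. Therefore, with a uniform $o(1)$,

$$\chi_j(t_0)=K_h(t_0-T_{j,1})\{A(T_{j,-1})\lambda_j'(\theta_j)+o(1)\bar Y_j\}.$$

By (R3) it follows that

$$h\operatorname{Var}\chi_j(t_0)\to\int K^2\cdot\int A^2(u)(\Sigma f)(t_0,u)\,du=\sigma_1^2(t_0).$$

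The variables $(h/n)^{1/2}\{\chi_j(t_0)-E\chi_j(t_0)\}$ are bounded by $C\bar Y_j/\sqrt{nh}$. For each $\varepsilon>0$ their Lindeberg sum is thus at most

$$Ch^{-1}E\big[\bar Y^2\mathbf 1\{C\bar Y>\varepsilon\sqrt{nh}\}\big]\le Cn\exp(-c\varepsilon\sqrt{nh}).$$

This tends to zero, because $\sqrt{nh}/\log n\ge1/r\to\infty$. Hence the centered average in (A2.17), multiplied by $\sqrt{nh}$, converges in distribution to $N(0,\sigma_1^2(t_0))$.

By (A2.1), the remainder in (A2.17) is the sum of a term $o_P(h^2+g^2)$ and a term $o_P\{(nh)^{-1/2}\}$. The first is included in $\delta_n^1(t_0)$, and the second does not affect the limit. ∎

## A3 Proof of Theorem 3.2

We keep the term $R\Delta$ in (A2.3). For $s$ in the window of $t$, the Lipschitz conditions and (A8) show that

$$E[\lambda''\{X^\top\beta+m(t)\}(X,1)|T=s]+J(t)(\gamma(t),1)$$

is linear in $s-t$ up to $O(\kappa^2)$. At inner points, by symmetry of the kernel, both errors in (A2.5) are therefore $O(\kappa^2)$. So the second bound in (A2.11) holds for $e_1$ as well. The quantity $\rho$ entered the proof only through (A2.12), and it can now be replaced by

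$$\kappa^4+N^{-1}+\kappa^2\pi_n.$$

In case (i) we have $\pi_n=O(\kappa)$. By (A10) and the Lipschitz continuity of $M$, the quadratic approximation of $F_t$ in Step 1 has error $O(|s-t|^3)$. Thus $o(\kappa^2)$ becomes $O(\kappa^3)$ in (A2.4) and (A2.18).

In case (ii) we insert the factor $\mathbf 1\{T_i\in S_0\}$ in the sums over $i$ in Steps 3 and 5. The arguments are unchanged, with $I$ replaced by its restricted version. All points of $S_0$ are inner, so the term $\kappa^2\pi_n$ disappears. We expand $F_t$ to third order, with error $O(|s-t|^4)$. Every cubic monomial integrates to zero against the kernel. Thus $o(\kappa^2)$ becomes $O(\kappa^4)$ in (A2.4) and (A2.18).

In both cases the assertion follows from (A2.17) and the bound for $\nu$ in (A2.1). ∎
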